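# HOW MANY RESPONSES MUST A PAIRWISE-FEEDBACK SAMPLER HOLD?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the Bradley–Terry model, a sampler can reach the KL-regularized policy while holding only two responses, an incumbent and a challenger. For general preferences, the corresponding target is the KL-regularized Nash policy. We ask how many responses must be held at once to sample it when draws, comparisons, and computation are unlimited.

Suppose the preference log-odds are within $\delta$ of a Bradley–Terry model and the temperature is $\tau$. For large $\delta/\tau$, constant total-variation error requires $\Omega(\sqrt{\delta/\tau})$ held responses, and $O((\delta/\tau)\log(\delta/\tau))$ suffice. Thus any positive tolerance for misspecification defeats every fixed memory size at low temperature.

At fixed $\tau$ and $\delta>0$, we determine the leading term exactly: error $\epsilon$ requires $(1+o(1))\log_3\log(1/\epsilon)$ held responses, and this many suffice with a number of queries polynomial in $1/\epsilon$. No fixed memory size permits exact sampling, even as the limit of a Markov chain.

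## 1 INTRODUCTION

The Repeated-Win Pairwise Sampler (RWPS) of Anonymous (2026) draws a challenger from a reference policy $q$ and lets it replace the incumbent after $m$ consecutive wins. With Bradley–Terry utilities $r$, the incumbent's law converges to $q(s)e^{r(s)/\tau}/Z$, where $\tau=1/m$. The transition rule uses no response features and no table of scores. It holds two responses, however large the candidate set and however low the temperature.

That paper lists misspecification of the preference model as a direction for further work. The target has a natural extension. If $A(s,s')$ denotes the log-odds that $s$ beats $s'$, the regularized Nash policy solves
$$\pi^*(s)\propto q(s)\exp\Big(\frac1\tau\sum_{s'}A(s,s')\pi^*(s')\Big).$$
When $A(s,s')=r(s)-r(s')$, this is the RWPS target.

We ask whether the sampler's small memory extends as well. One might hope that a better acceptance rule, perhaps with a few auxiliary responses and many more comparisons, would converge to $\pi^*$. We show that no such rule exists, and we quantify the memory needed as the temperature or the permitted error decreases. Throughout, a sampler learns about a response only through comparisons and equality tests.

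### 1.1 Contributions

- **A memory barrier at low temperature.** There are preferences within $\delta$ of Bradley–Terry on which every sampler holding at most $\sqrt{\delta/\tau}/20$ responses has total-variation error above $1/2$ and objective gap above $\delta/4$. The bound holds for any number of queries. Memory nearly linear in $\delta/\tau$ suffices.
- **A sharp law at high accuracy.** For fixed $\tau$ and $\delta>0$, the optimal error with $k$ held responses lies between $\exp(-Ck3^k)$ and $\exp(-c3^k)$. This identifies the leading coefficient of the memory requirement and rules out exact sampling with bounded memory.

### 1.2 Related work

**Comparison-driven chains and Nash policies.** Sanborn & Griffiths (2007), Fotakis et al. (2022), and Anonymous (2026) sample from comparisons under a utility model. Munos et al. (2024) introduced the regularized Nash target for preference learning. Among processes for intransitive preferences, the closest to our setting is the urn of Brandl & Brandt (2024), whose time average approximates a maximal lottery for a large urn and a small mutation rate. We optimize over all procedures with a given number of held responses.

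**Bounded arm memory.** Counting stored alternatives is standard in streaming bandits (Assadi & Wang, 2020; Agarwal et al., 2022). Results there relate memory to samples, passes, or regret. Our lower bounds persist with unlimited fresh draws and noiseless access to the preferences between held responses.

**Pebble games.** Our high-accuracy lower bound adapts the parity gadgets of Cai et al. (1992) and the ternary-tree evasion argument of Parsons (1978). The qualitative limits of bounded-pathwidth statistics are well studied (Montacute & Shah, 2022; Neuen & Seppelt, 2026). We add a quantitative estimate of the hidden parity's effect on an equilibrium, together with a matching sampler.

**Other tools.** The low-temperature instance combines the linear key consistency of Blom (1985) with a first-failed-check rule inspired by refereed games (Feige & Kilian, 1997). The upper bounds use entropic extragradient iteration (Nemirovski, 2004; Cen et al., 2021), Taylor truncation after a change of variable (Barvinok, 2016), and the logarithmic pathwidth of trees (Ellis et al., 1994). We prove the versions we need.

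## 2 Problem formulation

**Responses and feedback.** Fix one prompt. An *instance* consists of a finite set $\mathcal S$, a full-support policy $q$, and a skew-symmetric matrix $A$ with entries in $[-L,L]$. In a fresh comparison, $s$ beats $s'$ with probability $\phi(A(s,s'))$, where $\phi(a)=1/(1+e^{-a})$. All proofs also apply to $\phi(a)=1/2+a$ with $L\le1/2$, which gives the game of Munos et al. (2024).

For $0\le\delta\le L$, we consider all instances, of any size, that admit a function $r$ with
$$|A(s,s')-r(s)+r(s')|\le\delta\qquad\text{for all }s,s'.\tag{1}$$
For a temperature $\tau>0$, put $\lambda:=\delta/\tau$.

**Target policy.** The target is defined by a fixed-point equation.

**Proposition 2.1 (Target policy and comparison identity).** *Exactly one policy satisfies*
$$\pi^*(s)=q(s)e^{(A\pi^*)(s)/\tau}/Z,\tag{2}$$
*where $Z$ is the normalizing constant. For every policy $\mu$,*
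$$\mu^\top A\pi^*=\tau\big[\mathrm{KL}(\mu\|q)-\mathrm{KL}(\pi^*\|q)-\mathrm{KL}(\mu\|\pi^*)\big].\tag{3}$$

Appendix B.1 proves this standard fact. Define the objective gap
$$\mathrm{Gap}(\pi):=\max_\mu\big\{\mu^\top A\pi-\tau\,\mathrm{KL}(\mu\|q)\big\}+\tau\,\mathrm{KL}(\pi\|q).$$
It vanishes only at $\pi^*$. For $\delta=0$, it equals the gap $J(\pi^*)-J(\pi)$ of Anonymous (2026).

**Sampling task.** A *$k$-slot sampler* has $k$ initially empty slots. At each step it may:

1. overwrite a slot with a fresh draw from $q$;
2. compare the responses in two slots, or test whether they are equal;
3. halt and return the response in one slot.

It has no other access to responses. It knows $L,\delta,\tau,\phi$, and may randomize, remember every answer, and compute without restriction. It must halt almost surely. Writing $\pi_{\rm out}$ for its output law, define
$$\varepsilon_k:=\inf_{k\text{-slot samplers}}\ \sup_{\text{instances}}\|\pi_{\rm out}-\pi^*\|_{\rm TV},\qquad k^*(\epsilon):=\min\{k:\varepsilon_k\le\epsilon\}.$$

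RWPS stopped after any number of updates is a two-slot sampler. More generally, the mean occupation policy of one slot in a $k$-slot process is the output law obtained by stopping at a uniformly random update. By convexity, our lower bounds also apply to the expected error of such occupation policies. By continuity, they apply to limiting laws.

## 3 Memory at low temperature

**Lower bound.** The first result holds even if the sampler knows the instance and reads the entries of $A$ between held responses exactly.

**Theorem 3.1 (Memory barrier).** *Let $\delta>0$ and $k\ge1$, and put*
$$\Delta:=1-2^{-64k}-180k^2/\lambda.$$
*There is an instance with $2^{O(k^2)}$ responses and uniform $q$ on which every $k$-slot sampler satisfies*
$$\|\pi_{\rm out}-\pi^*\|_{\rm TV}\ge\Delta,\qquad \mathrm{Gap}(\pi_{\rm out})\ge\delta\Delta/2.$$

*Proof sketch.* A response is an argument with $k+1$ layers. The judge checks each layer against the opponent's preceding layer and disfavors whoever fails first. Correct arguments have reference mass $e^{-O(k^2)}$ and beat every incorrect argument on average, so $\pi^*$ concentrates on them when $\lambda\gg k^2$.

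The checks use a code with $4k$-wise independent coordinates. The responses held at the start and end of a response's stay therefore cannot certify any of its layers. Certification needs responses that arrive and leave during that stay, and such nesting is limited by the number of slots. The output's last layer remains exactly uniform. The full proof is in Appendix C.1. □

**Upper bound.** Nested sampling can simulate a convergent iteration, using two extra slots per round.

**Theorem 3.2 (Sufficient memory).** *For $\delta>0$ and every integer $t\ge0$,*
$$\varepsilon_{2t+2}\le\sqrt{3\lambda/2}\,\Big(1+\frac1{3\lambda}\Big)^{-t/2}.$$

Appendix C.2 gives the proof. For $\lambda\ge2$ and $\epsilon\le1/2$, the two theorems yield
$$\sqrt\lambda/20\ \le\ k^*(\epsilon)\ \le\ C\lambda\log(\lambda/\epsilon),\tag{4}$$
with an absolute constant $C$. Taking $t=0$ gives $\varepsilon_2\le\sqrt{3\lambda/2}$. Thus two slots suffice when $\delta\ll\tau$, while every fixed number fails when $\delta\gg\tau$.

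## 4 Memory at high accuracy

We now fix the temperature and let the error tend to zero. The dependence on $\epsilon$ in (4) can be improved exponentially, and the improved dependence is optimal.

**Theorem 4.1 (Asymptotic sharpness).** *Fix $\tau>0$ and $0<\delta\le L$. There are $c,C>0$, depending on these parameters, such that for all sufficiently large $k$,*
$$\exp(-Ck3^k)\le\varepsilon_k\le\exp(-c3^k).\tag{5}$$
*Consequently, as $\epsilon\to0$,*
$$\log_3\log\frac1\epsilon-\log_3\log\log\frac1\epsilon-O(1)\ \le\ k^*(\epsilon)\ \le\ \log_3\log\frac1\epsilon+O(1).\tag{6}$$
*The upper bound is attained with $\epsilon^{-O(1)}$ expected draws and comparisons, independently of $|\mathcal S|$.*

Since $\varepsilon_k$ is nonincreasing, it is positive for every $k$. Hence no bounded-slot sampler is exact on this class, and no bounded-slot chain converges to $\pi^*$ on the lower-bound instances.

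*Proof sketch.* Skew-symmetry makes $\pi^*/q$ analytic in the inverse temperature on an instance-independent neighborhood of $[0,1/\tau]$. Its first $N$ Taylor coefficients at zero therefore determine it to error $e^{-\Omega(N)}$. These coefficients are averages of products of preferences along forests with at most $N$ edges. Such a forest can be traversed with $\log_3N+O(1)$ slots.

Conversely, we place parity gadgets on a ternary tree of height $k$. A $k$-slot sampler cannot bias the parity at the root. The equilibrium does bias it, losing a factor of order $3^{-k}$ at each of the $O(3^k)$ vertices. Appendix D contains both proofs. □

## 5 CONCLUSION

Two-response sampling of the KL-regularized policy depends on the Bradley–Terry structure. For nearby preferences, the required memory grows polynomially with the ratio of misspecification to temperature. At fixed temperature, it grows as $\log_3\log(1/\epsilon)$.

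Two gaps remain. We have not determined the exponent of $\lambda$ in (4), which lies between $1/2$ and $1$, or whether the triple-logarithmic term in (6) is needed. The samplers are also not designed for practical use: Theorem 3.2 does not control query cost, and the query exponent in Theorem 4.1 depends on the temperature and may be large.

## AI Use Statement

This paper was written by an AI system. The proofs have not been refereed or machine-checked, and no experiments were run.

## A Notation

| Symbol | Meaning |
|---|---|
| $A,\ L$ | Preference matrix and the bound on its entries |
| $\delta,\ \lambda=\delta/\tau$ | Misspecification and its ratio to temperature |
| $\varepsilon_k$ | Optimal worst-case error with $k$ slots |
| $\mathbb E_qg$ | $\sum_sq(s)g(s)$ |
| $(Kg)(s)$ | $\sum_{s'}A(s,s')q(s')g(s')$ |
| $W_j$ | Set of names held after step $j$ (Appendix B.2) |

## B Proofs for the Target Policy and the Sampling Model

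### B.1 Establishing the comparison identity

*Proof of Proposition 2.1.* Brouwer's theorem gives a solution of (2). Average $\log(\pi^*/q)=A\pi^*/\tau-\log Z$ under $\mu$ to obtain
$$\mathrm{KL}(\mu\|q)-\mathrm{KL}(\mu\|\pi^*)=\mu^\top A\pi^*/\tau-\log Z.$$
At $\mu=\pi^*$, skew-symmetry gives $-\log Z=\mathrm{KL}(\pi^*\|q)$. This proves (3).

If $\pi$ and $\pi'$ are two solutions, apply (3) to each with the other as $\mu$, and add. The result is $\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)=0$, so $\pi=\pi'$. □

### B.2 Relabeling a run

In both lower-bound instances, a response is a pair $(a,x)$. Its *name* is $a$, its *label* $x$ lies in a finite abelian group determined by $a$, and $q(a,x)$ does not depend on $x$.

The *record* of a halting run consists of the sampler's random seed, all query answers, and the names of all draws. It determines the number $T$ of steps, which draws are held after each step, and which draw is returned. Let $W_j$ be the set of names held after step $j$, so $|W_j|\le k$.

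For a fixed record, a *shift* assigns to each draw an element of its label group, by which its label is translated. The shift is *invisible* if, for every two draws ever held together and all values of their labels, it changes neither their entry of $A$ nor whether they are equal.

**Lemma B.1 (Relabeling).** *Conditional on the record, the joint law of the labels is invariant under every invisible shift.*

*Proof.* Fix the seed. The answers then determine the operations. The probability of given names, labels, and answers is $\prod_iq(a_i,x_i)$ times one factor for each query. That factor depends on the labels only through the entry of $A$, or the equality relation, between two draws held together. An invisible shift preserves every factor. □

## C Proofs for the Low-Temperature Bounds

### C.1 Proving the memory barrier

*Proof of Theorem 3.1.* We construct the instance, locate its equilibrium, and apply Lemma C.1, stated and proved below.

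**Step 1: Choose a code.** Let $\mathbb F=\mathbb F_{256}$, $n=8k$, $\ell=96k$, and $D=k+1$. There are vectors $u_b,v_b\in\mathbb F^n$, for $b\in[\ell]$, such that:

- (P1) any $4k$ of these $2\ell$ vectors are linearly independent;
- (P2) every nonzero $\xi\in\mathbb F^n$ has $\langle u_b,\xi\rangle=0$ for fewer than $\ell/4$ indices $b$.

Indeed, choose the vectors independently and uniformly. By union bounds, the respective failure probabilities are at most
$$\binom{192k}{4k}256^{4k-8k}\le\Big(\frac{48e}{256}\Big)^{4k}<\frac12,\qquad 256^{8k}\,2^{96k}\,256^{-24k}=2^{-32k}.$$

**Step 2: Define the judge.** A response is $s=(a,x_1,\dots,x_D)$, with $a\in[\ell]$ and $x_t\in\mathbb F^n$. Set $x_0:=0$ and let $q$ be uniform. Against $s'=(b,y_1,\dots,y_D)$, the response $s$ *passes check $t\in[D]$* if
$$\langle u_b,x_t\rangle=\langle v_a,y_{t-1}\rangle.\tag{7}$$
Let $\mathrm{fail}(s,s')$ be its first failed check, or $D+1$ if it passes all of them. Define
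$$A(s,s'):=\delta\,\mathbf 1\{a\ne b\}\operatorname{sign}\big(\mathrm{fail}(s,s')-\mathrm{fail}(s',s)\big).$$
This matrix is skew-symmetric and satisfies (1) with $r=0$.

**Step 3: Locate the equilibrium.** Let $G$ be the set of responses with zero label, and let $\mu$ be uniform on $G$. Then
$$\mathrm{KL}(\mu\|q)=nD\log256\le90k^2.$$
The matrix $A$ vanishes on $G\times G$.

Take $s=(a,x)\notin G$, and let $t$ be the first index with $x_t\neq0$. Every $s'=(b,0)$ passes checks $1,\dots,t$ against $s$. Meanwhile, $s$ fails check $t$ whenever $\langle u_b,x_t\rangle\ne0$. By (P2), at least $3\ell/4$ indices $b\ne a$ have this property. Hence $(\mu^\top A)(s)\ge\delta/2$, and every policy $\pi$ satisfies
$$\mu^\top A\pi\ge\tfrac\delta2\,\pi(G^c).\tag{8}$$
By (3), $\mu^\top A\pi^*\le90k^2\tau$. It follows that $\pi^*(G^c)\le180k^2/\lambda$.

**Step 4: Bound the sampler.** Lemmas B.1 and C.1 show that the output's last layer $x_D$ is uniform on $\mathbb F^n$. Thus $\pi_{\rm out}(G)\le2^{-64k}$, which gives the total-variation bound. Using $\mu$ in the definition of the gap and applying (8),
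$$\mathrm{Gap}(\pi_{\rm out})\ge\tfrac\delta2(1-2^{-64k})-90k^2\tau=\delta\Delta/2.\qquad\square$$

**Lemma C.1 (The last layer is free).** *For every record of a $k$-slot sampler and every $\xi\in\mathbb F^n$, some invisible shift adds $\xi$ to layer $D$ of the returned draw.*

*Proof.* We express invisibility as a linear system and solve it from longer time intervals to shorter ones.

**Step 1: Divide the run into episodes.** Let $a_\circ$ be the name of the returned draw. Add $a_\circ$ to every $W_j$, and set $W_0=W_{T+1}=\{a_\circ\}$. Now $|W_j|\le k+1$.

An *episode* consists of a name $a$ and a maximal integer interval of indices $j$ with $a\in W_j$. Each draw is held within a single episode of its name. One episode is *inside* another if its interval is contained in the other's and contains neither of the other's endpoints.

Let $\mathrm{ht}(i)$ be the largest number of episodes in a chain that starts at $i$, with each subsequent episode inside its predecessor. The episodes in a chain share an index and have distinct names. Therefore
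$$1\le\mathrm{ht}(i)\le k+1=D.$$

For distinct names $a,b$, form a graph on the episodes named $a$ or $b$ by joining those whose intervals intersect. Call its components the *$\{a,b\}$-clusters*.

Let episode $i$ have name $a$ and interval $[j_1,j_2]$. A name $b\ne a$ is a *boundary name* of $i$ if $b\in W_{j_1}\cup W_{j_2}$. There are at most $2k$ boundary names. If $b$ is not one of them, every $b$-episode meeting $i$ is inside $i$, and so meets no other $a$-episode. In that case,
$$\text{the }\{a,b\}\text{-cluster of }i\text{ consists of }i\text{ and of }b\text{-episodes inside }i.\tag{9}$$

**Step 2: Write the system.** For each episode $i$ and $0\le t\le D$, introduce a *node* $(i,t)$ with an unknown $z^i_t\in\mathbb F^n$. For each $\{a,b\}$-cluster $\mathcal C$ and $0\le t\le D+1$, introduce two unknown *keys* $w^{ab}_{\mathcal C,t},w^{ba}_{\mathcal C,t}\in\mathbb F$.

At a node $(i,t)$ with name $a$, impose the following equations for every $b\ne a$, where $\mathcal C$ is the $\{a,b\}$-cluster of $i$:
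$$\langle u_b,z^i_t\rangle=w^{ab}_{\mathcal C,t},\qquad\langle v_b,z^i_t\rangle=w^{ba}_{\mathcal C,t+1}.\tag{10}$$

Suppose a solution has $z^i_0=0$ for all $i$. Shift every draw in episode $i$ by $(z^i_1,\dots,z^i_D)$. If episodes $i,i'$ with distinct names $a,b$ intersect, they belong to the same cluster, so
$$\langle u_b,z^i_t\rangle=w^{ab}_{\mathcal C,t}=\langle v_a,z^{i'}_{t-1}\rangle\qquad(1\le t\le D).$$
Thus the outcome of every check (7) is preserved. Draws with the same name that are held together receive the same shift, so equality is preserved too. The shift is therefore invisible.

**Step 3: Solve the system.** Call $(i,t)$ *pinned* if $t<\mathrm{ht}(i)$, and *free* otherwise. Assign zero to every pinned node and to every key in its equations. This satisfies those equations and gives $z^i_0=0$ for all $i$.

Process the free nodes in nonincreasing order of episode length. Consider the turn of $(i,t)$, with name $a$, and let $b\ne a$ be a name that is not a boundary name of $i$. By (9), the two keys in (10) occur elsewhere only at nodes $(i',t\pm1)$ with $i'$ inside $i$. These nodes are free, because
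$$\mathrm{ht}(i')\le\mathrm{ht}(i)-1\le t-1.$$
They have not been processed, because $i'$ is strictly shorter than $i$. Both keys are consequently still unassigned.

At most $4k$ equations at $(i,t)$ therefore have assigned keys. By (P1), some $z^i_t$ satisfies them. Choose one, and assign the remaining keys at this node by (10). No earlier assignment changes, so the process ends with a solution.

The episode named $a_\circ$ has interval $[0,T+1]$ and no boundary names. Its node at layer $D$ is free, and none of its keys is assigned when its turn comes. We give it the value $\xi$. □

### C.2 Simulating an iteration with nested samples

*Proof of Theorem 3.2.* We absorb the Bradley–Terry part into the reference policy, analyze the extragradient iteration, and count slots with Lemma C.2 below.

**Step 1: Change the reference.** Put $\hat r:=K\mathbf 1$, $\sigma:=1/(3\lambda)$, and
$$B(s,s'):=\frac{A(s,s')-\hat r(s)+\hat r(s')}{3\delta},\qquad\pi_0\propto q\,e^{\hat r/\tau}.$$
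By (1), $\hat r$ is within $\delta$ of $r-\mathbb E_qr$, so the entries of $B$ lie in $[-1,1]$. Equation (2) becomes $\pi^*\propto\pi_0e^{B\pi^*/\sigma}$. Thus (3) holds with $(\pi_0,B,\sigma)$ in place of $(q,A,\tau)$. Taking $\mu=\pi_0$ there gives $\mathrm{KL}(\pi^*\|\pi_0)\le3\lambda$.

**Step 2: Prove contraction.** Define
$$P(\pi,\nu)\propto\big(\pi\,\pi_0^{\sigma}e^{B\nu}\big)^{1/(1+\sigma)},\qquad\nu_t:=P(\pi_t,\pi_t),\qquad\pi_{t+1}:=P(\pi_t,\nu_t).$$
Write $R(\mu):=\sigma\,\mathrm{KL}(\mu\|\pi_0)$. Direct substitution shows that
$$-\mu^\top B\nu+R(\mu)+\mathrm{KL}(\mu\|\pi)-(1+\sigma)\,\mathrm{KL}(\mu\|P(\pi,\nu))$$
does not depend on $\mu$. With $\pi=\pi_t$, equate its values at $\mu=\pi^*,\pi_{t+1}$ for $\nu=\nu_t$, and at $\mu=\pi_{t+1},\nu_t$ for $\nu=\pi_t$. Combining the two identities and using $\nu_t^\top B\nu_t=0$ gives
$$\begin{aligned}\mathrm{KL}(\pi^*\|\pi_t)-(1+\sigma)\mathrm{KL}(\pi^*\|\pi_{t+1})={}&\big[\pi^{*\top}B\nu_t-R(\pi^*)+R(\nu_t)\big]\\&+(\pi_{t+1}-\nu_t)^\top B(\pi_t-\nu_t)\\&+\mathrm{KL}(\nu_t\|\pi_t)+(1+\sigma)\mathrm{KL}(\pi_{t+1}\|\nu_t).\end{aligned}$$
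By (3), the bracket equals $\sigma\,\mathrm{KL}(\nu_t\|\pi^*)\ge0$. Put $x=\|\pi_{t+1}-\nu_t\|_1$ and $y=\|\pi_t-\nu_t\|_1$. By Pinsker's inequality, the remaining terms sum to at least $-xy+(x^2+y^2)/2\ge0$. Hence
$$\mathrm{KL}(\pi^*\|\pi_t)\le3\lambda(1+\sigma)^{-t}.\tag{11}$$

**Step 3: Count slots.** Say that $g$ *represents* the policy $qg/\mathbb E_qg$. By Lemma C.2, $g_0=e^{\hat r/\tau}$ is 2-estimable, and it represents $\pi_0$. Suppose that $\pi,\nu$ are represented by $j$-estimable scores $g,\tilde g$ that are bounded away from zero, with $j\ge2$. Then $P(\pi,\nu)$ is represented by
$$\Big[g\,g_0^\sigma\exp\Big(\frac{K\tilde g/\mathbb E_q\tilde g-\hat r}{3\delta}\Big)\Big]^{1/(1+\sigma)}.$$
This score is $(j+1)$-estimable and bounded away from zero. Thus $2t+2$ slots suffice to sample $\pi_t$ to arbitrary accuracy. Equation (11) and Pinsker's inequality finish the proof. □

We now define the terms used in Step 3. A *score* assigns a function $g:\mathcal S\to\mathbb R$ to each instance, with a bound that is uniform over instances. It is *$j$-estimable* if, for every $\eta>0$, there is a subroutine with a bounded number of operations and the following property. Started on any instance with any $s$ in one of $j$ slots, it leaves $s$ in place and returns $\hat g$ with $\mathbb E|\hat g-g(s)|\le\eta$. Numerical constants are 1-estimable.

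**Lemma C.2 (Operations on scores).**

1. *A function of finitely many $j$-estimable scores is $j$-estimable if it is continuous on a compact box containing their ranges.*
2. *If $g$ is $j$-estimable, then $Kg$ and the constant function $\mathbb E_qg$ are $(j+1)$-estimable.*
3. *Suppose $0<g_-\le g\le g_+$. A $j$-slot subroutine for $g$ with error $\eta$ yields a $j$-slot sampler within total variation $\eta/g_-$ of $qg/\mathbb E_qg$, using at most $g_+/g_-$ calls in expectation.*

*Proof.* For part 1, run the subroutines in turn, clip their results to the box, and use uniform continuity.

For part 2, keep $s$ and draw $s'$ into one of the other $j$ slots. Estimate $A(s,s')$ by applying $\phi^{-1}$ to a win frequency clipped to $\phi([-L,L])$. Then estimate $g(s')$ within those $j$ slots and clip it to its range. Averages over independent repetitions estimate $Kg(s)$ and $\mathbb E_qg$ to any accuracy.

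For part 3, draw $s$, clip $\hat g$ to $[g_-,g_+]$, and accept with probability $\hat g/g_+$. Repeat until acceptance. The output law is proportional to $q\bar g$, where $\bar g(s)=\mathbb E[\hat g\mid s]$ is within $\eta$ of $g(s)$. Normalizing gives total-variation error at most $\eta/\mathbb E_qg\le\eta/g_-$. Each trial accepts with probability at least $g_-/g_+$. □

## D Proofs for the High-Accuracy Bounds

Appendices D.1 and D.2 prove the two sides of (5) and the query bound. The upper bound in (6) follows directly. For the lower bound, $k=k^*(\epsilon)$ tends to infinity and satisfies both $Ck3^k\ge\log(1/\epsilon)$ and $k=O(\log\log(1/\epsilon))$. Taking logarithms gives the claim.

### D.1 Constructing the sampler

*Proof of the upper bound in Theorem 4.1.* Put $\beta:=1/\tau$ and $S(f):=e^f/\mathbb E_qe^f$. For real $z$, Proposition 2.1 applied to $zA$ at temperature one gives a unique real solution of
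$$h_z=S(zKh_z).\tag{12}$$
We have $h_\beta=\pi^*/q\in[e^{-2\beta L},e^{2\beta L}]$. All constants below are independent of the instance. Lemmas D.1 and D.2 are proved afterwards.

**Step 1: Expand in forests.** Let $F$ be a forest with oriented edges and one distinguished root. Define
$$t_F(s):=\mathbb E\prod_{(i,j)\in E(F)}A(s_i,s_j),$$
where the root carries $s$ and the other vertices carry independent draws from $q$. Isolated vertices other than the root are discarded.

These functions are closed under three operations. Multiplication identifies the roots. Applying $K$ joins a new root to the old one, adding one edge. Applying $\mathbb E_q$ introduces a new isolated root.

Let $\sum_nh^{(n)}z^n$ be the Taylor series of $h_z$ at zero, which exists by Lemma D.1. As formal series, (12) reads
$$h_z=e^{zKh_z}\sum_{j\ge0}\big(1-\mathbb E_qe^{zKh_z}\big)^j.$$
By induction, $h^{(n)}$ is a finite linear combination of functions $t_F$ with $n$ edges, with coefficients independent of the instance. The same induction bounds the sum of the absolute coefficients by the $n$th coefficient of the series solving
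$$\bar h=\frac{e^{z\bar h}}{2-e^{z\bar h}}.$$
This series converges near zero by the implicit function theorem. The sum is therefore $e^{O(n)}$.

**Step 2: Continue to the required temperature.** By Lemma D.1, $h_z(s)$ is holomorphic and bounded by $M$ on a fixed bounded convex neighborhood $U$ of $[0,\beta]$. Let $\psi$ map the unit disk conformally onto $U$, with $\psi(0)=0$, and put $w_*:=\psi^{-1}(\beta)$. Writing $[w^n]$ for coefficient extraction, define
$$g_N:=\operatorname{Re}\sum_{n=0}^Nw_*^n\,[w^n]h_{\psi(w)}.$$
Cauchy's estimate gives
$$\|g_N-h_\beta\|_\infty\le\frac{M|w_*|^{N+1}}{1-|w_*|}.\tag{13}$$
Moreover,
$$[w^n]h_{\psi(w)}=\sum_{j\le n}h^{(j)}\,[w^n]\psi^j,\qquad\big|[w^n]\psi^j\big|\le\sup_{z\in U}|z|^j.$$
Hence $g_N=\sum_Fc_Ft_F$, where each forest has at most $N$ edges, the $c_F$ do not depend on the instance, and $\Gamma:=\sum_F|c_F|\le e^{O(N)}$.

**Step 3: Estimate the density and reject.** For $k\ge3$, take $N=3^{k-3}$. Keep $s$ in one slot and select $F$ with probability $|c_F|/\Gamma$. After the root is deleted, each component has at most $N+1<3^{k-2}$ vertices. By Lemma D.2, the components can be traversed one after another in the other $k-1$ slots, with one fresh draw per vertex.

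Estimate each edge's entry of $A$ while its endpoints are held together, as in Lemma C.2. With $m$ comparisons, the estimate lies in $[-L,L]$ and has mean absolute error $O(m^{-1/2})$, because $\phi^{-1}$ is Lipschitz on $\phi([-L,L])$. Multiply the edge estimates together, and multiply the result by $\Gamma\operatorname{sign}(c_F)$. This estimates $g_N(s)$ with magnitude at most $e^{O(N)}$ and bias at most $e^{O(N)}m^{-1/2}$.

Taking $m=e^{O(N)}$ and averaging $e^{O(N)}$ independent repetitions gives mean absolute error at most $|w_*|^N$. By (13) and part 3 of Lemma C.2, we obtain a $k$-slot sampler with error $O(|w_*|^N)$ and expected query cost $e^{O(N)}$. This proves the upper bound in (5). The least $k$ for which this error bound is at most $\epsilon$ has $N=O(\log(1/\epsilon))$, so its cost is $\epsilon^{-O(1)}$. □

**Lemma D.1 (Uniform analyticity).** *There are $\eta_0,M>0$, depending only on $L$ and $\beta$, such that each function $z\mapsto h_z(s)$ extends holomorphically to*
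$$U=\{z\in\mathbb C:\operatorname{dist}(z,[0,\beta])<\eta_0\},$$
*with modulus at most $M$.*

*Proof.* For real $z$, the vector $f_z:=zKh_z$ is the unique real zero of $\Phi(z,f):=f-zKS(f)$. Fix $z_0\in[0,\beta]$, and write $f^\circ=f_{z_0}$ and $\pi=qh_{z_0}$.

If $g$ is complex and $\|g\|_\infty\le1/2$, then $\operatorname{Re}\mathbb E_\pi e^g\ge e^{-1/2}\cos(1/2)>1/2$. Consequently,
$$|S(f^\circ+g)|=h_{z_0}\frac{|e^g|}{|\mathbb E_\pi e^g|}\le4e^{2\beta L}=:M.$$
Thus $\Phi$ is holomorphic and uniformly bounded on $\{|z-z_0|\le1,\ \|f-f^\circ\|_\infty\le1/2\}$. On the region with half these radii, Cauchy's estimates bound its first two derivatives in the operator norms induced by $\|\cdot\|_\infty$. These bounds do not depend on the dimension.

The derivative of $\Phi$ in $f$ at $(z_0,f^\circ)$ is
$$\mathcal Jg=g-z_0A(\pi\bar g),\qquad\bar g:=g-\mathbb E_\pi g,$$
where $\pi\bar g$ is the pointwise product. Let $g$ be real and put $y=\mathcal Jg$. Skew-symmetry gives $(\pi\bar g)^\top y=\mathbb E_\pi\bar g^2$, so $(\mathbb E_\pi\bar g^2)^{1/2}\le\|y\|_\infty$. It follows that
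$$\|g\|_\infty\le\|y\|_\infty+\beta L\,\mathbb E_\pi|\bar g|\le(1+\beta L)\|y\|_\infty.$$
Since $\mathcal J$ is real, it is invertible on complex vectors, with $\|\mathcal J^{-1}\|\le2(1+\beta L)$.

The derivative bounds now give uniform constants $\eta_0>0$ and $0<\eta_1\le1/4$ with the following property. For $|z-z_0|<\eta_0$, the map $f\mapsto f-\mathcal J^{-1}\Phi(z,f)$ sends the closed ball of radius $\eta_1$ about $f^\circ$ into itself and contracts distances by a factor $1/2$.

Its iterates from $f^\circ$ are holomorphic in $z$, real for real $z$, and uniformly convergent. Their limit is holomorphic and equals $f_z$ for real $z$, by uniqueness. Applying $S$ extends $h_z$ to this disk with bound $M$. The intersection of any two overlapping disks is connected and contains a real interval, so the extensions agree. □

**Lemma D.2 (Traversing a tree).** *The vertices of an $n$-vertex tree can be loaded into and removed from $\lfloor\log_3n\rfloor+2$ slots so that each is loaded once and every adjacent pair is held together at some time.*

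*Proof.* The case $n\le2$ is immediate. For $n\ge3$, we find a path whose deletion leaves components with at most $n/3$ vertices.

Call an edge *heavy* if both of its sides have more than $n/3$ vertices. An edge between two heavy edges is heavy, and three heavy edges cannot share a vertex. Thus the heavy edges, if there are any, form a path. Consider an edge attaching a component to this path. It is not heavy, and its side containing the path includes a whole side of a heavy edge. The component therefore has at most $n/3$ vertices.

If there are no heavy edges, use a centroid as a one-vertex path. Each remaining component has at most $n/2$ vertices. Its attaching edge is not heavy, so it has at most $n/3$.

Walk along the path using two slots. At each path vertex, retain only that vertex and traverse the attached components recursively. By induction, these need at most $\lfloor\log_3n\rfloor+1$ further slots. □

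### D.2 Hiding a parity from the sampler

*Proof of the lower bound in Theorem 4.1.* We exhibit a bounded statistic whose mean is zero for every $k$-slot sampler and nonzero under $\pi^*$.

**Step 1: Define the instance.** The names are the $V=(3^{k+1}-1)/2$ vertices of the complete ternary tree of height $k$. A label at $v$ is a sign vector $x=(x_c)$ indexed by the children of $v$. Put $\chi(v,x):=\prod_cx_c$, which equals $1$ at a leaf. The policy $q$ chooses a uniform name and then a uniform label. When $c$ is a child of $v$, set
$$A\big((v,x),(c,y)\big)=-A\big((c,y),(v,x)\big)=\delta\,x_c\,\chi(c,y).$$
All other entries are zero, so (1) holds with $r=0$. The statistic is
$$\Xi(v,x):=\mathbf 1\{v\text{ is the root}\}\,\chi(v,x).$$

**Step 2: Show that the sampler has no bias.** Fix a record. Lemma D.3 below gives vertices $\rho_0,\dots,\rho_T$ such that the path from $\rho_{j-1}$ to $\rho_j$ avoids $W_j$.

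For a draw named $v$ that is held after step $j$, flip $x_c$ exactly when $\rho_j$ lies in the subtree rooted at $c$. While the draw is held, $\rho_j$ stays in one component of the tree with $v$ deleted. The rule therefore does not depend on $j$, and it defines a shift. Since $\rho_j\ne v$, the parity $\chi(v,x)$ flips exactly when $\rho_j$ lies in the subtree rooted at $v$.

If $(v,x)$ and $(c,y)$ are held together, with $c$ a child of $v$, then $x_c$ and $\chi(c,y)$ flip under the same condition. Draws with the same name that are held together receive the same flips. The shift is therefore invisible. It reverses the parity of every draw named by the root, so Lemma B.1 gives $\mathbb E_{\pi_{\rm out}}\Xi=0$.

**Step 3: Write the equilibrium equations.** For each vertex $v$ and each child $c$ of $v$, define
$$\alpha_v:=\lambda\sum_x\pi^*(v,x)\chi(v,x),\qquad\gamma_c:=\lambda\sum_x\pi^*(v,x)x_c.$$
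Set $\gamma_{\rm root}:=0$. Then
$$(A\pi^*)(v,x)/\tau=\sum_c\alpha_cx_c-\gamma_v\chi(v,x).$$
By uniqueness, $\pi^*$ is invariant under automorphisms of the rooted tree. We may thus index $\alpha$ and $\gamma$ by height, with the leaves at height $0$.

Put $\theta:=\lambda/(VZ)$. Averaging (2) over labels gives $\alpha_0=\theta e^{-\gamma_0}$ and, for $1\le i\le k$,
$$\alpha_i=\theta\big[\cosh\gamma_i\sinh^3\alpha_{i-1}-\sinh\gamma_i\cosh^3\alpha_{i-1}\big],\tag{14}$$
$$\gamma_{i-1}=\theta\big[\cosh\gamma_i\sinh\alpha_{i-1}\cosh^2\alpha_{i-1}-\sinh\gamma_i\cosh\alpha_{i-1}\sinh^2\alpha_{i-1}\big].\tag{15}$$

**Step 4: Exclude cancellation.** We have $e^{-\lambda}\le Z\le e^\lambda$ and $\pi^*\le e^{2\lambda}q$. Take $k$ large enough that $V\ge6\lambda e^{2\lambda}$. Then $\theta$, $|\alpha_i|$, and $|\gamma_i|$ are all at most $1/6$.

For $|y|\le1/6$, we have $1\le\cosh y\le1.02$ and $|y|\le|\sinh y|\le1.01|y|$. Equation (15), together with $\gamma_k=0$, therefore gives $|\gamma_i|\le2\theta|\alpha_i|$ for every $i$. Substituting into (14),
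$$|\alpha_i|\ge\theta|\alpha_{i-1}|^3-2\theta|\gamma_i|\ge\theta|\alpha_{i-1}|^3-4\theta^2|\alpha_i|.$$
Thus $|\alpha_i|\ge(\theta/2)|\alpha_{i-1}|^3$. Since $\alpha_0\ge\theta/2$, induction yields
$$|\alpha_k|\ge(\theta/2)^{1+3+\dots+3^k}=(\theta/2)^V.$$

Finally, $\mathbb E_{\pi^*}\Xi=\alpha_k/\lambda$ and $|\Xi|\le1$. Every $k$-slot sampler on this instance consequently satisfies
$$\|\pi_{\rm out}-\pi^*\|_{\rm TV}\ge\frac1{2\lambda}\Big(\frac{\lambda e^{-\lambda}}{2V}\Big)^V\ge\exp(-Ck3^k).\qquad\square$$

**Lemma D.3 (Evasion).** *Let $W_1,\dots,W_T$ be sets of at most $d$ vertices in the complete ternary tree of height $d$. There are vertices $\rho_0,\dots,\rho_T$ such that, for each $j$, the path from $\rho_{j-1}$ to $\rho_j$, including its endpoints, avoids $W_j$.*

*Proof.* We use induction on $d$. For $d=0$, all the sets are empty. For $d\ge1$, call the three subtrees below the root *branches*. Say that $j$ *fills* a branch if that branch contains $d$ vertices of $W_j$. At an index that fills no branch, each branch contains at most $d-1$ vertices of $W_j$.

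List the indices that fill a branch, together with $0$ and $T+1$. For consecutive entries $j<j'$ of this list, choose a branch filled by neither. Apply the induction hypothesis to its intersections with $W_{j+1},\dots,W_{j'-1}$. This gives $\rho_j,\dots,\rho_{j'-1}$ in that branch and establishes the required property at all indices strictly between $j$ and $j'$.

If $j$ fills a branch, all of $W_j$ lies in it, while $\rho_{j-1}$ and $\rho_j$ lie outside it. The path between them avoids that branch, and hence avoids $W_j$. □
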